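# Limiting centrality in a primal-dual potential reduction method with exact plane search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vandenberghe and Boyd observed that in their potential reduction method the deviation $\psi$ from the central path seems to settle at a value determined by the weight $\nu$ of the duality gap. We compute this value in two regimes, and show that in general it does not exist. All results assume exact Newton directions and an exact plane search.

For problems of order $n$ with a nondegenerate vertex solution, and with primal and dual optimal ranks at least two, $\psi$ converges from an open set of initial points near the solution. If $n$ is even and $\nu<0.465\sqrt n$, the limit is $n\log(1+\nu/\sqrt n)-(n/2)\log(1+2\nu/\sqrt n)$. If $\nu$ is sufficiently large, a different pattern appears, and the limit grows as $\log\nu$.

In contrast, we give a linear program with seven inequalities on which, for all sufficiently large $\nu$ and an *open* set of initial points, $\psi$ tends to infinity and the iterates converge to an optimal pair that is *not strictly complementary*. For every $\nu>1$ the same happens on a larger linear program, from a suitably chosen initial point.

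**Key words:** interior point algorithms, potential reduction, plane search, strict complementarity.

## 1 Introduction

### 1.1 Motivation

A path-following method keeps its iterates near the central path by design. A potential reduction method only decreases a function

$$\phi=\nu\sqrt n\,\log(\text{duality gap})+\psi ,$$

in which $\psi\ge0$ measures the deviation from that path. A decreasing gap can therefore hide an increasing $\psi$.

The experiments of Vandenberghe and Boyd [12, §6.3] suggest that this does not happen. From several initial points, $\psi$ approached a common value that depended on $\nu$. The authors suspected the accurate plane search, but left the effect unexplained.

We ask whether the plane search really keeps the iterates centered. The answer determines which solution is computed. In linear programming, a bound on $\psi$ makes every limit point strictly complementary, so that it identifies the optimal face.

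### 1.2 A typical problem

Consider the linear program

$$\min\ x_1+x_2+x_3,\qquad 0\le x_i\le y\le1,\quad i=1,2,3. \tag{1}$$

The feasible set is a pyramid over a cube. The optimal set is the edge $x=0$, $0\le y\le1$, and the central path ends at $y=3/4$.

We will show that for large $\nu$, from an open set of initial points, the method converges to the apex $x=0$, $y=0$. The point $x/y$ passes in turn near the vertices

$$010,\quad110,\quad100,\quad101,\quad001,\quad011$$

of the cube, and then repeats the tour. This hexagon, a Petrie polygon [5], misses the vertex $000$ that represents the optimal edge. Three slacks tend to zero together with their multipliers, and $\psi$ grows linearly with the iteration count.

The same mechanism produces a finite limit of $\psi$ at a nondegenerate vertex. The slacks arrange themselves in a geometric progression, and each plane search turns the largest one into the smallest.

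### 1.3 A brief historical overview

The method of [12] extends the algorithm of Gonzaga and Todd [6] to matrix inequalities. Güler and Ye [7] proved strict complementarity of limit points for path-following methods and for some potential reduction methods. Their sufficient condition is that every product $x_iz_i$ remain above a fixed fraction of the gap, which is equivalent to a bound on $\psi$. We know of no earlier example in which the method of [6, 12] fails to have a strictly complementary limit.

Exact line searches are known to create regular oscillations. The classical result is Akaike's, for steepest descent [1]. Anstreicher [2] analyzed explicit sequences of exact searches in Karmarkar's method.

The closest work concerns affine scaling, with steps that go a prescribed fraction of the way to the boundary. Hall and Vanderbei [8] found oscillations for fractions above $2/3$, and Castillo and Barnes [4] found chaotic behavior. Bruin, Fokkink, Gu and Roos [3] studied periodic and chaotic orbits of a fixed-step analogue of our recursion (3). The two patterns in section 3 are counterparts of such periodic orbits. Mascarenhas [10] constructed a symmetric zigzag into a nonoptimal degenerate vertex, which was analyzed further by Terlaky and Tsuchiya [11]. We borrow that idea in section 4.2.

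In the present setting the step lengths cannot be prescribed. They minimize the potential, and the polynomial bound of [12] holds in all our examples.

### 1.4 Outline

Section 2 describes the algorithm and its local model. In section 3 we compute limiting values of $\psi$, and in section 4 we give the examples in which $\psi$ is unbounded. The longer proofs are in the appendix.

### 1.5 Notation

- $\mathcal S$ is a space of block-diagonal symmetric matrices of total order $n$, with $\langle X,Z\rangle=\mathbf{Tr}\,XZ$. In a linear program all blocks have order one.
- $\omega=n+\nu\sqrt n$, where $\nu\ge1$.
- $g=\langle X,Z\rangle$ is the duality gap, and $\rho=\omega/g$.
- A superscript $+$ refers to the next iterate. We write $\gamma=g^+/g$ and $\kappa=1/\gamma$, and use $k$ for the iteration number.
- The primal and the dual problem are called the two *sides*.
- Constants in $O(\cdot)$ depend only on $n$.

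## 2 Algorithm: behavior near a vertex

### 2.1 Potential function and plane search

Given a subspace $\mathcal L\subseteq\mathcal S$ and $C,D\in\mathcal S$, we minimize $g$ over positive semidefinite $X\in\mathcal L+D$ and $Z\in\mathcal L^\perp+C$. On these affine sets $g$ is an affine function. For a strictly feasible pair define

$$\psi=n\log(g/n)-\log\det X-\log\det Z,\qquad \phi=\nu\sqrt n\log g+\psi .$$

The arithmetic-geometric mean inequality gives $\psi\ge0$. We study the following exact version of the algorithm in [12].

> **given** a strictly feasible pair $X,Z$
>
> **repeat**
>
> 1. Compute the Newton direction $\delta X\in\mathcal L$ of $\rho\langle C,X\rangle-\log\det X$ and the Newton direction $\delta Z\in\mathcal L^\perp$ of $\rho\langle D,Z\rangle-\log\det Z$, with $\rho$ held fixed.
> 2. Find $p,q\in\mathbf R$ that minimize $\phi(X+p\,\delta X,\,Z+q\,\delta Z)$.
> 3. Set $X:=X+p\,\delta X$ and $Z:=Z+q\,\delta Z$.

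### 2.2 Local model

In all our problems the two affine sets are parametrized by vectors $x$ and $z$ with the following properties. The pair $x=0$, $z=0$ is optimal. Each block of $X$ is either *active*, meaning linear in $x$, or *inactive*, meaning positive definite at $x=0$. The active blocks determine $x$. The same holds for $Z$ and $z$.

The gap is then a sum $c(x)+\tilde c(z)$ of two linear *costs*. Each is nonnegative on the cone where the active blocks of its side are positive semidefinite. Let $F$ and $\tilde F$ be the log-determinant barriers of the active blocks, and let $n_0$ be their total order on both sides.

We use the *normalized* variables $(u,v)=\rho(x,z)$, whose total cost is $\omega$. The *model* is the algorithm with the inactive blocks omitted. Its directions are

$$\delta u=u-\nabla^2F(u)^{-1}c,\qquad \delta v=v-\nabla^2\tilde F(v)^{-1}\tilde c . \tag{2}$$

It minimizes $\phi_0=\omega\log(c+\tilde c)+F+\tilde F$ over the plane, and normalizes the result by multiplying it by $\kappa$. Stationarity means that on each side the new point, before normalization, minimizes $\kappa\cdot\text{cost}+\text{barrier}$ along its line.

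A normalized pair with positive definite active blocks is *regular* if both directions (2) change their costs, and the total cost is positive on the closed rectangle of pairs $(p,q)$ that are feasible in the model.

**Lemma 1** *Suppose $n_0<\omega$. At a regular pair the model plane search has exactly one stationary point, and this point is its global minimizer. On a compact set of regular pairs, the true plane search has a unique minimizer for all sufficiently large $\rho$. The new normalized pair and the ratio $\gamma$ are analytic in $(u,v,1/\rho)$, and extend analytically to $1/\rho=0$, where they agree with the model.*

The proof is in section A.1.

## 3 Limiting centrality at a nondegenerate vertex

### 3.1 Levels

**Assumption 1** *The blocks can be divided into two groups, $\mathcal S=\mathcal S_1\oplus\mathcal S_2$, of orders $r\ge2$ and $s\ge2$, such that:*

- *there is an optimal pair $X^*=0\oplus X_2^*$, $Z^*=Z_1^*\oplus0$, with $X_2^*$ and $Z_1^*$ positive definite;*
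- *the projection of $\mathcal L$ on $\mathcal S_1$ is a bijection.*

For a linear program this says that the optimal basis is primal and dual nondegenerate, with at least two basic and two nonbasic variables.

Under Assumption 1 the projection of $\mathcal L^\perp$ on $\mathcal S_2$ is also a bijection, so we can take $x=X_1$ and $z=Z_2$. The algorithm is invariant under block congruences, so we may assume $Z_1^*=I$ and $X_2^*=I$. Then $g=\mathbf{Tr}\,X_1+\mathbf{Tr}\,Z_2$ and $n_0=n$.

We call the eigenvalues of $\rho X_1$ and $\rho Z_2$ the primal and dual *levels*. The $n$ levels add up to $\omega$. The direction (2) at a matrix $U$ is $U-U^2$, so the model acts on the levels of one side by

$$u_i^+=\kappa u_iN_i,\qquad N_i=1+p(1-u_i), \tag{3}$$

with $q$ in place of $p$ on the dual side. The stationarity condition on each side is

$$\sum_i u_i(u_i-1)\left(1-1/u_i^+\right)=0 . \tag{4}$$

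Finally, as $g\to0$,

$$\psi=n\log(\omega/n)-\sum_{\text{all levels}}\log u_i+o(1). \tag{5}$$

### 3.2 Moderate values of $\nu$

For moderate $\nu$ there is a stable pattern in which the levels form two clusters that change places at every step.

**Theorem 1** *Suppose Assumption 1 holds, $n$ is even, and*

$$\nu/\sqrt n<(\sqrt2+\sqrt6-2)/4=0.4659\ldots$$

*Then, from a nonempty open set of strictly feasible initial pairs,*

$$\psi_k\to n\log\Big(1+\frac{\nu}{\sqrt n}\Big)-\frac n2\log\Big(1+\frac{2\nu}{\sqrt n}\Big),\qquad \gamma_k\to\frac1{1+2\nu/\sqrt n}.$$

**Proof.** Put $\kappa=1+2\nu/\sqrt n$. Take $n/2$ *high* levels equal to $\kappa$ and $n/2$ *low* levels equal to one, with both kinds present on each side. This pair is regular.

With $p=q=(\kappa+1)/\kappa^2$ we have $N_i=\kappa^{-2}$ for high levels and $N_i=1$ for low levels. Thus (3) exchanges the two values. Every term of (4) vanishes, so by Lemma 1 this is the model step.

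We linearize in the variables $\log u_i$. By symmetry, a perturbation with zero sum in each of the four clusters does not change $p$, $q$ or $\kappa$ to first order. Its components are multiplied by $1-pu_i/N_i$. Over two steps the factor is

$$(1-\kappa-\kappa^2)\,\frac{\kappa^2-\kappa-1}{\kappa^2}=1-(\kappa-1/\kappa)^2 .$$

The assumption on $\nu$ says exactly that this number lies in $(-1,1)$.

It remains to consider the cluster sums. On one side, let $\alpha$ and $\beta$ be the sums of the perturbations of the high and low levels. Let $h$ be the number of low levels, and $\eta$ the perturbation of $\log\kappa$. Equations (4) and (3) give

$$\beta^+=-\beta/\kappa^2,\qquad \alpha^+=h\eta+(1-p)\beta .$$

The sum of $\kappa\alpha^++\beta^+$ over both sides is zero, and this determines $\eta$ from the two values of $\beta$. The remaining two-step eigenvalues are therefore $\kappa^{-4}$ and zero.

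Hence, in a suitable norm, two model steps form a contraction near this orbit. By Lemma 1 and the continuity of eigenvalues, the true levels, suitably numbered, follow the model with an error that vanishes as $g\to0$. If the initial levels are near the orbit and the initial gap is small, the levels stay near the orbit and the gap decreases geometrically. The errors then tend to zero, so the levels converge to the orbit. The result follows from (5). □

For fixed $\nu$ and large $n$ the limit is close to $\nu^2/2$.

### 3.3 Large values of $\nu$

We call a sequence $u_1,\dots,u_m$ an *$\epsilon$-ladder* if

$$u_{i+1}\le\epsilon u_i\quad(i<m),\qquad u_m\ge1/n .$$

If $\epsilon$ is small and both sides are ladders, a step moves each top level almost to zero and hardly changes the others. After normalization the old top level is close to one, and the others have been multiplied by approximately $\kappa$. To leading order, the ratios between successive levels are only permuted. The next-order terms make them approach a fixed pattern.

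Let $\ell=\max\{r,s\}-1$. Let $\sigma=2$ if $r=s$ and $\sigma=1$ otherwise, and put

$$\tau=(\sigma/\omega)^{1/\ell}. \tag{6}$$

**Theorem 2** *Suppose Assumption 1 holds. There are $\epsilon_0>0$ and $\nu_0$, depending only on $n$, with the following property. Let $\nu\ge\nu_0$, let the initial levels on both sides be $\epsilon_0$-ladders, and let the initial gap be sufficiently small, depending on the data and on $\nu$. Then the sorted levels converge to limits that depend only on $r$, $s$ and $\nu$. On a side with $m$ levels the limits are $\tau^{i-m}(1+O(\tau))$, $i=1,\dots,m$. Moreover,*

$$\lim\psi_k=n\log\frac\omega n-\frac{r(r-1)+s(s-1)}2\log\frac1\tau+O(\tau),\qquad \lim\gamma_k=\tau(1+O(\tau)).$$

*The admissible initial pairs include a nonempty open set.*

The proof is in section A.3. The separation required of the initial levels does not depend on $\nu$, so the initial levels need not be close to their limits.

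### 3.4 Comparison with the published experiment

The random problems of [12, §6.1] minimize $\mathbf{Tr}\,EP$ subject to $A_jP+PA_j^T\ge0$ and $2P-I\ge0$, where $E$ and all $A_j+A_j^T$ are positive definite. The solution is $P=I/2$, with multiplier $E/2$ for the last inequality and zero for the others. Assumption 1 therefore holds, and the instance used in [12, §6.3] has $r=s=4$.

In [12], $\psi$ is converted to Newton steps by multiplying by $3.26$. For $\nu=1$, Theorem 1 gives $\psi=0.28$, or less than one step. The reported iterates were indeed within or close to the region of quadratic convergence.

For $\nu=100$, a numerical solution of (3)–(4) gives the stationary ladder $112.4,\ 26.9,\ 5.15,\ 0.95$ on both sides. It has $\psi\approx9.6$, or 31 steps. The reported value is about 33.

This comparison is only an illustration. We have not estimated $\nu_0$, and we do not know that the initial points used in [12] satisfy our hypotheses.

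## 4 Loss of centrality

### 4.1 A family of pyramids

Problem (1) is the case $d=3$ of

$$\min\ \sum_{i=1}^dx_i,\qquad x_i\ge0,\quad y-x_i\ge0,\quad 1-y\ge0 . \tag{7}$$

Here $n=2d+1$. The multipliers of the three kinds of inequalities are $1+z_i$, $z_i$ and $\sum z_i$, where $z\in\mathbf R^d$. The gap is $\sum x_i+\sum z_i$. The only inactive blocks at the origin are $1-y$ and $1+z_i$, so $n_0=n+d$.

**Theorem 3** *Let $d\ge3$ be odd, and let $\nu$ be sufficiently large, depending on $d$. From a nonempty open set of strictly feasible initial pairs, the iterates for (7) converge to $x=0$, $y=0$, $z=0$. In the limit, $d$ of the $2d+1$ inequalities have zero slack and zero multiplier. The sequence*

$$\psi_k-d\log(1/g_k)$$

*is bounded, and $\limsup|\gamma_k/\tau-1|=O(\tau^{1/4})$, where $\tau=\omega^{-1/d}$. In particular, $\psi_k$ grows linearly with $k$.*

The proof is in section A.4, and its idea is as follows. The slacks $x_i$ and $y-x_i$ add up to $y$. Suppose one slack in each pair is small, and the small slacks are well separated. A step reduces $y$ until it almost equals the largest of the small slacks. The partner of that slack then becomes the smallest one.

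Thus $x/y$ crosses one edge of the cube per step, and the coordinates change in cyclic order. If they initially alternate between values near zero and near one, they are never all near zero.

### 4.2 Influence of the parameter $\nu$

Large $\nu$ is not needed for the loss of centrality. Consider

$$\min\ y,\qquad y\pm t\ge0\ \ (\text{each repeated }M\text{ times}),\qquad w\pm t\ge0,\qquad 1-w\ge0 . \tag{8}$$

Here $n=2M+3$, and the optimal set is $y=t=0$, $0\le w\le1$.

**Theorem 4** *For every $\nu>1$ and all sufficiently large $M$, there is a strictly feasible initial pair for (8) from which $\psi_k\to\infty$ and the iterates converge to an optimal pair that is not strictly complementary.*

The proof is in section A.5. In this theorem we do not claim an open set of initial pairs.

## 5 Conclusions

### 5.1 Consequences for the method

At a nondegenerate vertex, the exact plane search can produce a stable oscillation whose amplitude determines the limit of $\psi$. At a degenerate vertex, the same oscillation can keep the iterates away from the relative interior of the optimal face. An implementation that relies on strict complementarity therefore needs an additional safeguard, at least for $\nu>1$.

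### 5.2 Remaining cases

Our results concern initial points near a solution. They do not describe all trajectories, or those that start on the central path. We have not treated intermediate values of $\nu$, or solutions at which some block is singular but nonzero. The construction for Theorem 4 does not reach the classical value $\nu=1$, and we do not know whether $\psi$ is bounded on every linear program in that case.

## A Proofs

### A.1 Proof of Lemma 1

Consider a line in the plane, and a point at which $\phi_0$ is stationary along that line. Let $\lambda_1,\dots,\lambda_{n_0}$ be the eigenvalues of the direction relative to the active blocks at that point. The second derivative of $\phi_0$ is

$$\sum\lambda_i^2-\frac1\omega\Big(\sum\lambda_i\Big)^2\ge\Big(1-\frac{n_0}\omega\Big)\sum\lambda_i^2>0 .$$

Hence there is at most one stationary point in the rectangle, and its Hessian is positive definite.

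Each cost is a nonconstant affine function of its step length and is nonnegative on the rectangle. By regularity, the total cost on the rectangle is therefore at least a positive multiple of $1+|p|+|q|$. This bound persists under small changes of the point and the directions. Since $\omega>n_0$, the function $\phi_0$ tends to infinity both at infinity and at the boundary of the rectangle. So it has a minimizer.

Up to an additive constant, the true potential is $\phi_0(u,v)+R(u/\rho,v/\rho)$, where the barrier $R$ of the inactive blocks is analytic near zero. The true normalized directions are thus analytic in $(u,v,1/\rho)$, and reduce to (2) at $1/\rho=0$.

On the given compact set, $\phi+(\omega-n_0)\log\rho$ is bounded as $\rho\to\infty$. Any point of the plane that does not increase the potential satisfies

$$\nu\sqrt n\log g^+\le\phi\to-\infty .$$

Its cost $\rho g^+$ is therefore $o(\rho)$. Hence $|p|+|q|=o(\rho)$, and $R$ changes by $o(1)$. Such points increase $\phi_0$ by at most $o(1)$, so they lie in a compact part of the open rectangle. There the true potential converges uniformly to the model potential, up to a constant.

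It follows that true minimizers exist and converge to the model minimizer. The implicit function theorem gives uniqueness and analyticity. □

### A.2 Ladders

We treat three kinds of sides together. All variables are normalized.

**(S)** A side of a problem satisfying Assumption 1, with its $m\ge2$ sorted levels.

**(D)** The dual side of (7). Its $m=d$ levels are the sorted $z_i$. It has one more active slack, $\sum z_i$.

**(P)** The primal side of (7). Let $a_i$ be one of the slacks $x_i$, $y-x_i$, and put $e_i=1$ or $e_i=-1$ accordingly. Let $b_i=y-a_i$. We only use choices and numberings for which $e_i=(-1)^{i-1}e$, with $e=\pm1$. Put $h=(d-e)/2$ and $h'=(d+e)/2$. The cost is $hy+\sum e_ia_i$, and we define the $m=d+1$ levels as

$$(u_1,\dots,u_m)=(hy,\ h'a_1,\ ha_2,\ \dots,\ h'a_d).$$

After a step we choose the slacks $(a_2,\dots,a_d,b_1)$. Since $d$ is odd, their signs again alternate. The sign $e$ is reversed, and $h$ and $h'$ are exchanged.

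In the next lemma the new levels are numbered from the top.

**Lemma 2** *Suppose both sides are $\epsilon$-ladders, with $\epsilon$ sufficiently small depending on $n$. Then the pair is regular, $\gamma=O(\epsilon)$, and on each side the cost $P$ and the model step satisfy*

$$\begin{aligned}P&=u_1\big(1+Bu_2/u_1+O(\epsilon^2)\big),\\ u_1^+&=\kappa u_2\big(1-Au_2/u_1+O(\epsilon^2)\big),\\ u_i^+&=\kappa u_{i+1}\big(1+O(\epsilon^2)\big),\qquad 1<i<m,\\ u_m^+&=1+O(\epsilon^2).\end{aligned}\tag{9}$$

*For (S) and (D) we have $A=B=1$, except that $A=1-1/u_2$ if $m=2$. For (P) we have $A=(h+de)/h'$ and $B=e/h'$. The new levels are $O(\epsilon)$-ladders.*

*The same conclusions hold for the true step if the gap is below a threshold that depends only on the data and on $\nu$.*

**Proof.** On each side we single out a *leading* slack: $u_1$ for (S) and (D), and $b_1$ for (P). Bars denote values at the point of the search line where this slack vanishes. We first compute that point.

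For (S) and (D), formula (2) gives $\delta u_i=u_i(1-\vartheta u_i)$. Here $\vartheta=1$ for (S). For (D), the Sherman–Morrison formula gives

$$\vartheta=\Big(1+\sum u_i^2\Big/\big(\sum u_i\big)^2\Big)^{-1}\in[1/2,1].$$

Hence

$$\bar u_i=u_i\Big(1-\frac{\vartheta u_i-1}{\vartheta u_1-1}\Big),\qquad P-\bar P=u_1\big(1+O(\epsilon^2)\big). \tag{10}$$

For (P), let $v_0,v_1,\dots,v_d$ be the components of $\nabla^2F^{-1}c$ in the coordinates $y,a_1,\dots,a_d$. They satisfy

$$\frac{v_i}{a_i^2}-\frac{v_0-v_i}{b_i^2}=e_i,\qquad\sum_i\frac{v_0-v_i}{b_i^2}=h .$$

The first equation gives $(v_0-v_i)/b_i^2=(v_0-e_ia_i^2)/(a_i^2+b_i^2)$. Therefore

$$v_0=(hy^2/d)(1+O(\epsilon)),\qquad v_i=a_i^2\big(e_i+h/d+O(\epsilon)\big).$$

Since $1/y=O(\epsilon^d)$, the slack $b_1$ vanishes at step length $(d/(hy))(1+O(\epsilon))$. At that point $\bar y=\bar a_1$, and

$$\bar a_1=a_1\Big(1-\big(1+\tfrac{de}h\big)\frac{a_1}y+O(\epsilon^2)\Big),\qquad \bar a_i=a_i\big(1+O(\epsilon^2)\big)\quad(i\ge2). \tag{11}$$

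Writing $P=hb_1+h'a_1+\sum_{i\ge2}e_ia_i$, we get $P-\bar P=hb_1(1+O(\epsilon^2))$.

In all three cases $0<\bar P=O(\epsilon u_1)$, so the pair is regular. Each nonleading slack $w$ is of one of two types. It is *slow* if $\bar w=w(1+O(\epsilon))$. The others are *fast*: these are $\sum z_i$ in (D) and $b_2,\dots,b_d$ in (P), and they satisfy $1<w/\bar w=O(u_1/u_2)$.

We now turn to the plane search. Stationarity in the direction of the step, summed over both sides, gives $\omega-\kappa\omega\le n_0$. Since $\omega\ge u_1/2\ge1/(2n\epsilon)$, we have $\omega\ge2n_0$, and hence $\kappa\ge1/2$.

On one side write the new slacks, before normalization, as $\bar w+\theta(w-\bar w)$. Stationarity reads

$$\kappa(P-\bar P)=\frac1\theta+\sum_{\text{nonleading}}\frac{w-\bar w}{\bar w+\theta(w-\bar w)}. \tag{12}$$

The right side decreases with $\theta$ and is $O(1)$ at $\theta=1$, while the left side is large. So $0<\theta<1$. Slow terms are $O(\epsilon)$, and fast terms lie between $0$ and $1/\theta$. It follows that $\theta=O(1/(\kappa u_1))=O(\epsilon)$. Both costs are thus multiplied by $O(\epsilon)$. This proves $\gamma=O(\epsilon)$, and then $\theta=O(\epsilon^2)$.

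Fast terms occur only if $m\ge3$, and then $1/u_2=O(\epsilon)$. They are therefore $O(u_1/u_2)=\kappa u_1O(\epsilon^2)$, and (12) becomes

$$\kappa\theta(P-\bar P)=1+O(\epsilon^2).$$

This is the last line of (9). Since $\theta=O(\epsilon^2)$, the two middle lines follow from (10) and (11). For (P) we also use that $y=a_1+b_1$, where at the new point $b_1/a_1=O(\epsilon^2)$. The first line is immediate. The new ratios are $O(\epsilon)$, the last one because $u_m\ge1/n$ and $\gamma=O(\epsilon)$.

For fixed $\nu$, the normalized pairs under consideration form a compact set, on which the ratios of levels are bounded away from zero. By Lemma 1, the difference between the true step and the model step is absorbed in the errors of (9) when the gap is small. □

For problem (7) put $\ell=d$ and $\sigma=1$, and define $\tau$ by (6). In both settings, $\sigma$ sides have $\ell+1$ levels. We call these sides *long*.

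**Lemma 3** *There is an $\epsilon_0>0$, depending only on $n$, with the following property. If both sides are initially $\epsilon_0$-ladders and the gap is below the threshold of Lemma 2, then that lemma applies at every iteration, $\gamma_k\le1/2$, and*

$$\limsup|\gamma_k/\tau-1|=O(\tau^{1/4}).$$

**Proof.** Suppose the iterates $k-n,\dots,k$ are $\epsilon$-ladders. We follow each level back to the step at which it was reset to one. Then (9) gives, at iteration $k$,

$$\begin{aligned}u_i&=\kappa_{k-1}\cdots\kappa_{k-m+i}\,\big(1+O(\epsilon^2)\big),\qquad i\ge2,\\ u_1&=\kappa_{k-1}\cdots\kappa_{k-m+1}\,\big(1-A_{k-1}\gamma_{k-m}+O(\epsilon^2)\big).\end{aligned}\tag{13}$$

For $m=2$ we may take $A_{k-1}=0$. The two costs add up to $\omega=\sigma\tau^{-\ell}$. Substituting (13) and taking logarithms yields

$$\sum_{j=1}^\ell\log\frac{\gamma_{k-j}}\tau=f_k+O(\epsilon^2),\qquad f_k=\beta_k\gamma_{k-\ell}-\alpha_k\gamma_{k-\ell-1}. \tag{14}$$

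Here $\alpha_k=A_{k-1}$ and $\beta_k=B_k$ are taken from a long side, and one is added to $\beta_k$ if the other side has exactly $\ell$ levels.

Under Assumption 1 these coefficients are constant, with $\alpha\in\{0,1\}$ and $\beta\in\{1,2\}$. For (7), with $d=2j+1$, they have period two, and their means are

$$\bar\alpha=\frac j{j+1},\qquad\bar\beta=1-\frac1{2j(j+1)}.$$

In every case $\bar\alpha+\bar\beta>0$.

Let $V_k=\gamma_{k-1}+\dots+\gamma_{k-\ell}$. We argue by induction, assuming that all ratios of successive levels met so far are below a small constant depending on $n$. By Lemma 2 these ratios grow by at most a bounded factor in any $O(n)$ steps. In particular they are $O(\epsilon_0)$ during the first $5n$ steps.

For $k\ge n$, (13) shows that the largest ratio is within a constant factor of $V_k$. Subtracting two consecutive instances of (14) shows that $\gamma_k/\gamma_{k-\ell}$ is close to one, so $V_{k+1}$ and $V_k$ are within a factor two. For $k\ge3n$ we may therefore replace $\epsilon$ by $V=V_k$ in the errors. For $k-1\le i\le k+2\ell$ we obtain

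$$\log(\gamma_i/\gamma_{i-\ell})=f_{i+1}-f_i+O(V^2),\qquad V_{i+1}-V_i=\gamma_i(f_{i+1}-f_i)+O(V^3).$$

Let $t_i$ be the $\ell$-periodic extension of $\gamma_{k-\ell},\dots,\gamma_{k-1}$. For the indices involved, $\gamma_i=t_i+O(V^2)$. Summing by parts over $2\ell$ steps gives

$$V_{k+2\ell}-V_k=\sum_{i=k}^{k+2\ell-1}(t_{i-1}-t_i)(\beta_it_i-\alpha_it_{i-1})+O(V^3).$$

The coefficients can be replaced by their means. Indeed, either they are constant, or $\ell$ is odd and each residue modulo $\ell$ occurs once with each parity. Hence

$$V_{k+2\ell}-V_k=-(\bar\alpha+\bar\beta)\sum_{i=1}^{\ell}(t_i-t_{i-1})^2+O(V^3).$$

The $t_i$ have arithmetic mean $V/\ell$ and, by (14), geometric mean $\tau(1+O(V))$. In particular $\tau=O(V)$. Both means lie between the smallest and the largest $t_i$. Therefore

$$V_{k+2\ell}\le V_k-c_1(V_k-\ell\tau)^2+c_2V_k^3, \tag{15}$$

with positive constants depending only on $n$.

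For a suitable $c_3$, and for small $V_k\ge\ell\tau+c_3\tau^{3/2}$, the right side of (15) is at most $V_k-\frac12c_1(V_k-\ell\tau)^2$. For smaller $V_k$ it is at most $V_k+O(\tau^3)$. Thus $V_k$ remains $O(\epsilon_0)$, which closes the induction if $\epsilon_0$ is small. We also get

$$\limsup V_k\le\ell\tau+O(\tau^{3/2}).$$

Eventually, then, the ratio of the two means is $1+O(\tau^{1/2})$. This implies $t_i=\tau(1+O(\tau^{1/4}))$. □

### A.3 Proof of Theorem 2

On a side with $m$ levels put $\xi_i=\log(u_i\tau^{m-i})$. We omit the top level of one long side, since it is determined by the sum of the levels. Let $\xi$ be the vector of the remaining coordinates. Lemma 3 and (13) give $\limsup\|\xi^{(k)}\|=O(\tau^{1/4})$.

*The model is analytic in $(\xi,\tau)$ near $(0,0)$.* Take as unknowns $K=\kappa\tau$ and the new bottom level $b$ of each side. In (3),

$$N_1=\frac b{\kappa u_1},\qquad N_i=1-(1-N_1)\frac{u_i-1}{u_1-1}.$$

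Divide (4) by $u_1(u_1-1)$, and multiply the equation for the sum of the new levels by $\tau^\ell$. The resulting three equations are analytic. At $\tau=0$ they reduce to $b=1$ on each side and

$$K\sum_{\text{long}}e^{\xi_2}=\sigma .$$

The implicit function theorem applies, and by Lemma 1 its solution is the model step when $\tau>0$.

*The model has a fixed point.* At $\tau=0$ the map is $\xi_i^+=\xi_{i+1}+\log K$ for $i<m$, and $\xi_m^+=0$. It fixes the origin. A fixed vector of its derivative has $\xi_i=(m-i)\eta$, where $\eta$ is the variation of $\log K$. The equation for $K$ then gives $\ell\eta=0$. So one is not an eigenvalue, and for small $\tau$ there is a fixed point $\xi^*=O(\tau)$, with gap ratio $\gamma^*=\tau(1+O(\tau))$. It depends only on $r$, $s$ and $\nu$.

*The iterates converge to it.* Consider $n$ model steps from a point $\xi$ near zero. The remainder in (14) is analytic in $(\xi,\tau)$ and uniformly $O(\tau^2)$. It is thus $\tau^2$ times an analytic function, and its gradient in $\xi$ is $O(\tau^2)$. In the same way, by (13), the quantities

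$$\xi_i^{(k)}+\sum_{j=1}^{m-i}\log(\gamma_{k-j}/\tau)$$

have gradients $O(\tau)$. By Lemma 1, any $n$ consecutive true steps differ from model steps by $o(1)$ as $k\to\infty$.

Put

$$\eta_k=\log(\gamma_k/\gamma^*),\qquad H=\limsup|\eta_k|,\qquad\Delta=\limsup\|\xi^{(k)}-\xi^*\| .$$

The second gradient bound gives $\Delta=O(H)+O(\tau\Delta)$, and hence $\Delta=O(H)$. Now subtract from (14) the same relation at the fixed point. Since $H=O(\tau^{1/4})$, we obtain

$$\sum_{j=1}^\ell\eta_{k-j}-\tau(\beta\eta_{k-\ell}-\alpha\eta_{k-\ell-1})=E_k,\qquad\limsup|E_k|=O(\tau^{5/4}H). \tag{16}$$

The characteristic polynomial of (16) is $\lambda^\ell+\dots+\lambda-\tau(\beta\lambda-\alpha)$. At $\tau=0$ its roots are simple. They are zero and the $\ell$th roots of unity $\zeta\ne1$. The root near $\zeta$ satisfies

$$\lambda^\ell=1+\tau(\zeta-1)(\beta-\alpha/\zeta)+O(\tau^2),$$

and the coefficient of $\tau$ has real part $-(\alpha+\beta)(1-\operatorname{Re}\zeta)<0$.

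For small $\tau$ the roots therefore remain separated and have modulus at most $1-c_4\tau$, with $c_4>0$. The impulse response of (16) has absolute sum $O(1/\tau)$. Consequently $H=O(\tau^{1/4}H)$, which forces $H=\Delta=0$ when $\nu$ is large.

The formula for $\lim\psi_k$ follows from (5). Finally, for large $\omega$ there are levels with sum $\omega$ that satisfy the ladder inequalities strictly. They are realized by strictly feasible pairs with any sufficiently small gap, which gives the open set. □

### A.4 Proof of Theorem 3

For large $\omega$, choose a normalized pair whose sides (P) and (D) satisfy the $\epsilon_0$-ladder inequalities strictly, and choose a sufficiently small gap. These conditions define a nonempty open set of strictly feasible pairs.

By Lemma 3 the gap tends to zero at the stated rate, and the sides remain ladders. The normalized active slacks therefore stay bounded and bounded away from zero. It follows that $(x,y,z)\to0$, and that each of the $n_0=n+d$ active slacks is within a fixed factor of $g$. The inactive slacks tend to one. By the definition of $\psi$, the sequence $\psi_k+d\log g_k$ is bounded. In the limit, both $y-x_i$ and its multiplier $z_i$ vanish for every $i$. □

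### A.5 Proof of Theorem 4

We give equal multipliers to repeated inequalities. By symmetry the algorithm preserves this property. The dual side is then parametrized by the multipliers $z_1,z_2$ of $w-t\ge0$ and $w+t\ge0$. Its active slacks are $z_1$, $z_2$ and $z_1+z_2$, and its other slacks equal $1/(2M)$ at the origin. The primal side has $2M+2$ active slacks. The gap is $y+z_1+z_2$, and $n_0=n+2$.

The reflections $t\mapsto-t$ and $z_1\leftrightarrow z_2$ preserve the costs and permute the slacks. We denote them by a prime. We first construct a model step that sends each point $u$ to $\gamma u'$ before normalization.

*One side.* Let $u_1,\dots,u_m$ now denote all the active slacks of a side, with $u'\ne u$. Put $R_i=u_i'/u_i$, and let $\mu_j$ be the mean of the $R_i^j$. Then $\mu_{-1}=\mu_1>1$, and

$$\Lambda=\frac{\mu_2-\mu_1}{\mu_1-1}>\mu_1 .$$

Define $\gamma\in(0,1)$ by

$$\gamma+1/\gamma-2=(\Lambda-1)(1-1/\mu_1). \tag{17}$$

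With $p=\gamma\Lambda-1$, this equation is equivalent to $\gamma(\Lambda-\mu_1)(1-\gamma)=p(\mu_1-\gamma)$. In particular $p>0$. Scale $u$ so that its cost is

$$P=\frac{m(\mu_1-\gamma)}{1-\gamma}=\frac{m\gamma(\Lambda-\mu_1)}p . \tag{18}$$

The vector $(\gamma u'-u)/p$ is the Newton direction if and only if

$$c(v)=\frac\gamma p\sum_i(\Lambda-R_i)\frac{v_i}{u_i} \tag{19}$$

for all directions $v$ of that side. This holds for $v=u$ by (18). It also holds for $v=u'$, because $\Lambda\mu_1-\mu_2=\Lambda-\mu_1$.

At $\gamma u'$, the derivative of $\text{cost}/\gamma+\text{barrier}$ along $\gamma u'-u$ is

$$P(1-1/\gamma)-m+m\mu_1/\gamma=0 .$$

So the stationarity condition holds with $\kappa=1/\gamma$.

*The primal side.* Write $R+1/R=2+2\alpha$ for the slacks $y\pm t$, and $R+1/R=2+2\beta$ for the slacks $w\pm t$. All $\alpha,\beta>0$ can be obtained by choosing $y/t$ and $w/t$. Then

$$\mu_1=1+\frac{M\alpha+\beta}{M+1},\qquad\Lambda=\frac{M\alpha(2\alpha+3)+\beta(2\beta+3)}{M\alpha+\beta}.$$

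The vectors $u$, $u'$ and the $w$-axis span the primal space. For the $w$-axis, (19) reduces to $\Lambda=2\beta+1$. This holds if

$$\alpha>1/M,\qquad\beta=\frac{M\alpha(1+\alpha)}{M\alpha-1}.$$

Equation (17) then determines $\gamma$:

$$\frac{(1-\gamma)^2}\gamma=\frac{2\beta(M\alpha+\beta)}{M+1+M\alpha+\beta}.$$

*The dual side.* Here $u$ and $u'$ span the space, so (19) needs no further check. If $z_1/z_2+z_2/z_1=2+2\zeta$, the right side of (17) is $4\zeta(1+\zeta)/(3+2\zeta)$. This increases from zero to infinity, so exactly one $\zeta>0$ gives the same $\gamma$ as on the primal side.

*The weight.* The two costs (18) must add up to $\omega$. This condition is

$$\nu\sqrt n=2+\frac{2(M\alpha+\beta+\zeta)}{1-\gamma}, \tag{20}$$

and it implies $\omega>n_0$.

Fix $a$ with $1<a<\nu^2$, take $\alpha=a/M$, and let $M\to\infty$. Then

$$\beta\to\frac a{a-1},\qquad M\alpha+\beta\to\frac{a^2}{a-1},\qquad\zeta\to0,\qquad1-\gamma\sim\frac a{a-1}\sqrt{\frac{2a}M}.$$

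The right side of (20), divided by $\sqrt n$, therefore tends to $\sqrt a<\nu$. For fixed $M$ it is continuous in $\alpha$ and tends to infinity with $\alpha$. So (20) has a solution for every large $M$.

The resulting pair is regular: both costs change, and the dual search line misses the origin. By Lemma 1, the model step followed by the reflections fixes this pair.

*The true iteration.* By Lemma 1, the true step followed by the reflections is an analytic map of the normalized pair and of $\theta=1/\rho$. It has the fixed point just constructed, with $\theta=0$. Since $\theta^+/\theta$ is the gap ratio, the coordinate $\theta$ is a left eigenvector of the derivative, with eigenvalue $\gamma\in(0,1)$.

We use the stable manifold theorem in the following form [9, §5]. Let a smooth map, not necessarily invertible, have a fixed point. Let $E$ be the invariant subspace of its derivative that belongs to the eigenvalues of modulus less than one. Then there is a local manifold, tangent to $E$, whose points have orbits that stay near the fixed point and converge to it.

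The coordinate $\theta$ does not vanish identically on $E$. The manifold therefore contains points with $\theta>0$ arbitrarily near the fixed point. These are strictly feasible pairs for (8).

From such a pair the gap tends to zero, and all $n+2$ active slacks remain within a fixed factor of the gap. Hence $\psi_k-2\log(1/g_k)$ is bounded. In the limit, the slacks $w\pm t$ vanish together with their multipliers. □
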